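# Coprime Factorizations for LMI-based Decentralized Stabilization: Existence and the Number of Continuous Rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** The kernel version of the Youla parameterization gives a linear matrix inequality (LMI) for decentralized stabilization. Its feasibility depends on which coprime factorization of the plant is used, and we ask how this factorization should be chosen. For strictly proper discrete-time plants without unstable fixed modes, we prove that some observer-based factorization makes the LMI feasible, provided that the state coordinates and their division among the stations may also be chosen. We then count the continuous rules needed to supply a suitable factorization to every such plant with a minimal realization of order $n$. With two or more stations, at least $2n-1$ rules are needed, whatever the orders of the factors and controllers. For two stations, one of them single-input single-output (SISO), the number is exactly $2n-1$. For $r\ge2$ SISO stations and rules that depend only on the transfer matrix, it lies between $(n-1)(\lfloor r/2\rfloor+1)+1$ and $2nr+1$. The lower bound $2n-1$ also applies to any list of strict LMIs with continuous data and continuous recovery of a linear time-invariant controller.

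## I. Introduction

A classical problem in large-scale control is to stabilize a plant through several stations, each of which feeds back only its own measurements. Linear time-invariant (LTI) controllers can do so exactly when the plant has no unstable *fixed modes* [2], [3]. The classical constructions start from a sufficiently generic static gain. In particular, Corfmat and Morse [4] use such a gain to make the unstable modes controllable and observable from individual stations.

Convex optimization offers a more direct route. Exact formulations exist under quadratic invariance [5], and sufficient conditions follow from imposing structure on the factors of the controller [6], [7]. De Oliveira and Zheng [1] start from a left coprime factorization $\mathbf G=\mathbf M^{-1}\mathbf N$ and seek stable $\mathbf X,\mathbf Y$ with $\|\mathbf M\mathbf X-\mathbf N\mathbf Y-I\|_\infty<1$. They convert this condition into an LMI, which returns a decentralized controller when its variables are block diagonal.

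In the centralized problem, any factorization will do. In the decentralized problem the choice matters, much as the central polynomial does in fixed-order design [8]. Section V exhibits two observer gains with the same poles that give opposite answers. The experiments in [1] use random observer poles. This leaves open whether a suitable factorization always exists, and whether a formula such as the Kalman gain can supply it.

We show that a suitable observer gain exists whenever the fixed modes are stable, if the state partition is free (Theorem 1). Our main results count the continuous formulas, or *rules*, needed to find a suitable factorization for all minimal plants of order $n$ with stable fixed modes. With two or more stations, at least $2n-1$ are necessary (Theorem 2). This is exact for two stations when one is SISO (Theorem 4). For $r\ge2$ SISO stations, $n\ge2$ and coordinate-free rules, the number is of order $nr$ (Theorems 2 and 3). The bound $2n-1$ extends to other LMI methods of any size (Corollary 1).

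For centralized control one rule suffices, because Riccati solutions vary continuously [9], [10]. Topological obstructions are known for pole shifting over rings [11] and for continuous canonical forms [12], and our lower bounds use winding and sign-change arguments in that tradition. Counting continuous local solutions by cup products is an idea used by Smale for root finding [13] and by Farber for motion planning [14]. Recently, Lee [15] characterized when the whole solution set of a fixed control problem can be converted into an LMI. Our obstruction concerns a varying plant, and it applies even if only one stabilizing controller is requested. We are not aware of an earlier count of this kind for decentralized control.

Section II states the problem. Section III proves existence, and Section IV counts the rules. Section V gives an example, and Section VI concludes. Two auxiliary proofs are in the appendix.

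## II. Preliminaries and Problem Statement

### A. System model and fixed modes

A plant $\Sigma=(A,B,C)$ with $r$ stations is a system

$$x[t+1]=Ax[t]+\sum_{i=1}^rB_iu_i[t],\qquad y_i[t]=C_ix[t],\tag{1}$$

where $x\in\mathbb R^n$, $u_i\in\mathbb R^{m_i}$, $y_i\in\mathbb R^{p_i}$ and $m_i,p_i\ge1$. We put $m=\sum m_i$, $p=\sum p_i$ and $\mathbf G=C(zI-A)^{-1}B$. A two-station plant is *strongly connected* if $\mathbf G_{12}\ne0$ and $\mathbf G_{21}\ne0$.

**Assumption 1.** The triple $(A,B,C)$ is stabilizable and detectable.

Let $\mathbb E=\{|z|\ge1\}\cup\{\infty\}$, and let $\mathcal{RH}_\infty$ denote the real-rational matrices without poles in $\mathbb E$. Let $\mathcal D$ be the set of gains $D=\operatorname{diag}(D_1,\dots,D_r)$ with $D_i\in\mathbb R^{m_i\times p_i}$, and write

$$\chi(z,D)=\det(zI-A-BDC).$$

A number $\lambda$ is a *fixed mode* if $\chi(\lambda,D)=0$ for all $D\in\mathcal D$. A block-diagonal LTI stabilizing controller exists if and only if no fixed mode lies in $\mathbb E$ [2], [3].

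### B. Coprime factorizations and the block-diagonal LMI

A *factorization* of $\mathbf G$ is a pair $\mathbf M,\mathbf N\in\mathcal{RH}_\infty$ such that $\mathbf G=\mathbf M^{-1}\mathbf N$ and $[\mathbf M\ \ \mathbf N]$ has full row rank on $\mathbb E$. Any two factorizations differ by a left factor that is invertible in $\mathcal{RH}_\infty$ [16]. Every observer gain $H$ with $A_H=A+HC$ stable gives the factorization

$$\mathbf M_H=I+C(zI-A_H)^{-1}H,\qquad \mathbf N_H=C(zI-A_H)^{-1}B.\tag{2}$$

**Definition 1.** A factorization is *admissible* if there are block-diagonal $\mathbf X,\mathbf Y\in\mathcal{RH}_\infty$ with

$$\|\mathbf M\mathbf X-\mathbf N\mathbf Y-I\|_\infty<1.\tag{3}$$

For block-diagonal $\mathbf X,\mathbf Y\in\mathcal{RH}_\infty$, put $\psi=\det(I-z^{-1}A)\det(\mathbf X-\mathbf G\mathbf Y)$. Since $\det\mathbf M_H=\det(zI-A)/\det(zI-A_H)$, the function $\psi$ equals $\det(\mathbf M\mathbf X-\mathbf N\mathbf Y)$ up to a factor without poles or zeros in $\mathbb E$.

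We call $(\mathbf X,\mathbf Y)$ a *stabilizing pair* if $\psi$ has no zero in $\mathbb E$. Every solution of (3) is such a pair. For a stabilizing pair, $\mathbf X(\infty)$ is invertible, $\mathbf K=\mathbf Y\mathbf X^{-1}$ internally stabilizes the plant [1, Lemma 3], and

$$\psi(z)=z^{-n}\det\mathbf X(z)\,\chi(z,\mathbf K(z)).\tag{4}$$

Now fix a state partition $n=n_1+\dots+n_r$ with $n_i\ge0$. For the factorization (2), the LMI of [1, Theorem 4] with $\epsilon=1$ is, after a permutation,

$$\begin{bmatrix}\Pi&\Xi\\ \Xi^{\mathsf T}&\Pi\end{bmatrix}\succ0,\qquad \Pi=\begin{bmatrix}X&Z&0\\Z&Z&0\\0&0&I\end{bmatrix},\tag{5}$$

$$\Xi=\begin{bmatrix}A_HX+HL_X-BL_Y&A_HZ+HL_X-BL_Y&HR_X-BR_Y\\Q&Q&F\\CX+L_X&CZ+L_X&R_X-I\end{bmatrix}.$$

The matrices $X$ and $Z$ are symmetric. As in [1, Section IV-C], we require $Z,Q,F,L_X,L_Y,R_X,R_Y$ to be block diagonal. A solution of (5) then gives a block-diagonal solution of (3) in which station $i$ uses $n_i$ states.

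### C. Problem statement

Fix $n$ and the station sizes. Let $\mathcal P$ be the set of minimal triples $(A,B,C)$ without unstable fixed modes. It is an open subset of a Euclidean space.

**Definition 2.** A *rule* assigns an admissible factorization to each plant in an open set $V\subseteq\mathcal P$, continuously in the $\mathcal H_\infty$ norm. It is *coordinate-free* if $V$ and the assigned factorization are invariant under changes of state coordinates. We write $\tau$ for the least number of rules whose domains cover $\mathcal P$, and $\bar\tau\ge\tau$ for the least number of coordinate-free rules that do so.

Since (3) is strict, any continuous choice of factorization is a rule on the set where it is admissible. No bound is placed on the order of the factors. For $r=1$, the Kalman gain with noise covariances $(BB^{\mathsf T},I)$ gives $\tau=\bar\tau=1$. For $r\ge2$ we ask:

> *Does every plant without unstable fixed modes have an admissible factorization, and how many continuous rules does it take to find one?*

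## III. Existence of an Admissible Observer Gain

### A. Triangularization lemma

The following lemma is a form of the decomposition of Corfmat and Morse [4]. Appendix A proves it as stated here.

**Lemma 1.** *Suppose that (1) has no unstable fixed modes. After renumbering the stations and changing state coordinates, there are a gain $D\in\mathcal D$ and a partition $n=\sum n_i$, $n_i\ge0$, such that:*

1. *$A_D=A+BDC$ and $C$ are block upper triangular;*
2. *the block $B_{ji}$ vanishes whenever $j>i$ and $n_i>0$;*
3. *each diagonal triple $((A_D)_{ii},B_{ii},C_{ii})$ is stabilizable and detectable.*

### B. Feasibility of the LMI

**Theorem 1.** *Under Assumption 1, the following are equivalent:*

1. *the plant has no unstable fixed modes;*
2. *the LMI (5) is feasible for some state coordinates, state partition and observer gain;*
3. *the plant has an admissible factorization.*

*Proof.* Section II gives $2\Rightarrow3\Rightarrow1$. Assume 1 and apply Lemma 1. Let $\bar A,\bar B,\bar C$ be the block-diagonal parts of $A_D,B,C$. Choose block-diagonal $\bar F,\bar H$ such that $\hat A=\bar A+\bar B\bar F$ and $\bar A+\bar H\bar C$ are stable, and set

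$$H=BD+\bar H.$$

Then $A_H=A_D+\bar HC$ is block upper triangular and stable.

Let $W,Z\succ0$ be block diagonal, and let $\Gamma=\operatorname{diag}(\gamma_iI_{p_i})$ with $0<\gamma_i\le1$. These will be chosen below. Put

$$X=W+Z,\quad Q=\hat AZ,\quad F=\bar H\Gamma,\quad R_X=\Gamma,\quad R_Y=D\Gamma,$$

$$L_X=-\bar CZ,\qquad L_Y=-(D\bar C+\bar F)Z.$$

In both $\Pi$ and $\Xi$, subtract the second block row and column from the first. This congruence turns $\Pi$ into $P=\operatorname{diag}(W,Z,I)$ and $\Xi$ into $S_\Gamma P$, where

$$S_\Gamma=\begin{bmatrix}A_H&E&0\\0&\hat A&\bar H\Gamma\\C&C-\bar C&\Gamma-I\end{bmatrix},\qquad E=(A_D-\bar A)+\bar H(C-\bar C)+(B-\bar B)\bar F.$$

Hence (5) is equivalent to $S_\Gamma PS_\Gamma^{\mathsf T}\prec P$. By Lemma 1, $E$ and $C-\bar C$ are strictly block upper triangular.

Consider first $S_I$. List its coordinates station by station, taking for each station its part of the second, third and first block, in that order. In this ordering $S_I$ is block upper triangular, with stable diagonal blocks $\hat A_{ii}$, $0$ and $(A_H)_{ii}$.

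For the $k$th diagonal block $S_k$, choose $P_k\succ0$ with $S_kP_kS_k^{\mathsf T}\prec P_k$, taking $P_k=I$ for the middle block of each station. Put $P'=\operatorname{diag}(t^kP_k)$. As $t\downarrow0$, the off-diagonal blocks of $P'^{-1/2}S_IP'^{1/2}$ tend to zero. Thus, for small $t\in(0,1)$,

$$S_IP'S_I^{\mathsf T}\prec P'.\tag{6}$$

Define $W,Z,\Gamma$ by writing $P'=\operatorname{diag}(W,Z,\Gamma)$ in the original ordering.

Take a nonzero vector $(\zeta_1,\zeta_2,\omega)$ and put $\beta=\bar H^{\mathsf T}\zeta_2$. The first two block columns of $S_I$ and $S_\Gamma$ coincide. Denoting their contribution to the quadratic form by $q$, inequality (6) gives

$$q+\beta^{\mathsf T}\Gamma\beta<\zeta_1^{\mathsf T}W\zeta_1+\zeta_2^{\mathsf T}Z\zeta_2+\omega^{\mathsf T}\Gamma\omega.$$

Convexity of the square, applied in each coordinate, gives

$$|\Gamma\beta-(I-\Gamma)\omega|^2\le\beta^{\mathsf T}\Gamma\beta+\omega^{\mathsf T}(I-\Gamma)\omega.$$

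Adding the two inequalities proves $S_\Gamma PS_\Gamma^{\mathsf T}\prec P$. ∎

**Remark 1 (Connection with Corfmat–Morse).** The controller in this proof is of the type constructed in [4]. Theorem 1 adds that a factorization of order $n$ certifies it, even with the block-diagonal variable $Z$ in (5). The partition is part of the conclusion. We do not claim feasibility for a prescribed division of the states.

## IV. The Number of Continuous Rules

### A. Selection lemma

Convexity of (3) makes the choice of a factorization equivalent to the choice of a controller.

**Lemma 2.** *An open set $V\subseteq\mathcal P$ is the domain of a rule if and only if stabilizing pairs can be assigned continuously to its plants. The same holds when both assignments are required to be coordinate-free.*

*Proof.* ($\Rightarrow$) The admissible factorizations form a metric space. It is covered by the open sets on which a fixed pair $(\mathbf X_\alpha,\mathbf Y_\alpha)$ satisfies (3). Let $\rho_\alpha$ be a subordinate locally finite partition of unity. By convexity, $\sum_\alpha\rho_\alpha\,(\mathbf X_\alpha,\mathbf Y_\alpha)$ satisfies (3). It depends continuously on the factorization, so we may compose it with the rule.

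($\Leftarrow$) Given the pairs, set $[\mathbf M\ \ \mathbf N]=(\mathbf X-\mathbf G\mathbf Y)^{-1}[I\ \ \mathbf G]$. For any observer gain $H$, this equals $(\mathbf M_H\mathbf X-\mathbf N_H\mathbf Y)^{-1}[\mathbf M_H\ \ \mathbf N_H]$. It is therefore a factorization, and its residual in (3) is zero. Taking $H$ constant near a given plant proves continuity.

Both constructions preserve independence of coordinates. ∎

We use three standard facts.

- **(F1)** If a space is covered by $k$ open sets whose inclusions are null-homotopic, then every product of $k$ cohomology classes of positive degree vanishes [17]. We use coefficients in $\mathbb Z_2$.
- **(F2)** Every open cover of a $d$-dimensional manifold has an open refinement that is the union of $d+1$ families, each consisting of pairwise disjoint sets [18].
- **(F3)** Minimal triples modulo similarity form a manifold of dimension $n(m+p)$, and the quotient map has continuous local sections [12]. We write $\bar{\mathcal P}$ for the image of $\mathcal P$, which is open.

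### B. Lower bounds

**Theorem 2.** *Split the stations into two nonempty groups $\mathcal I$ and $\mathcal J$, and let $s=\min\big(\sum_{i\in\mathcal I}p_i,\ \sum_{i\in\mathcal J}m_i\big)$. Then*

$$\tau\ge2n-1,\qquad \bar\tau\ge(n-1)(s+1)+1.$$

*Both bounds already hold for a compact set of plants that have no fixed modes. For $r=2$, these plants are strongly connected.*

*Proof.* **Step 1: the plants.** Select $s$ scalar outputs $\eta_1,\dots,\eta_s$ of the stations in $\mathcal I$, and $s$ scalar inputs $\nu_1,\dots,\nu_s$ of the stations in $\mathcal J$. Let $\nu_0$ be the sum of the first inputs of the stations in $\mathcal I$. The states are $x_0,\dots,x_{n-1}$, and the first output of each station in $\mathcal J$ is $x_0$. All other inputs have no effect, and all other outputs are zero.

Let $\lambda_j=j+1$ for $1\le j\le n-1$, and let $\delta=1/(2n^2)$. For unit vectors $a_j,b_j\in\mathbb R^{s+1}$, indexed from $0$ to $s$, define

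$$\begin{aligned}x_0[t+1]&=\nu_0+\nu_1+\delta\textstyle\sum_jb_{j0}x_j,\\ x_j[t+1]&=\lambda_jx_j+a_{j0}x_0+\textstyle\sum_{l=1}^sa_{jl}\nu_l,\\ \eta_l&=\mathbb 1_{\{l=1\}}\,x_0+\delta\textstyle\sum_jb_{jl}x_j.\end{aligned}\tag{7}$$

The parameter space is $\Theta=(S^s\times S^s)^{n-1}$.

A gain $D\in\mathcal D$ acts through $\nu_0=\sum_lk_l\eta_l$ and $\nu_l=k'_lx_0$, where the $k_l,k'_l$ are $2s$ distinct entries of $D$. Put $v=(1,k_1,\dots,k_s)^{\mathsf T}$ and $w=(1,k'_1,\dots,k'_s)^{\mathsf T}$. Eliminating $x_1,\dots,x_{n-1}$ gives $\chi(z,D)=v^{\mathsf T}\Phi(z)w$, where

$$\Phi(z)=\prod_j(z-\lambda_j)\Big(\Phi_0(z)-\delta\sum_j\frac{b_ja_j^{\mathsf T}}{z-\lambda_j}\Big),\qquad \Phi_0(z)=ze_0e_0^{\mathsf T}-e_0e_1^{\mathsf T}-e_1e_0^{\mathsf T}.$$

In particular, $\Phi(\lambda_j)$ is a nonzero multiple of $b_ja_j^{\mathsf T}$.

**Step 2: absence of fixed modes.** A fixed mode $z$ satisfies $\Phi(z)=0$. It therefore differs from every $\lambda_j$, and

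$$\Phi_0(z)=\delta\sum_j\frac{b_ja_j^{\mathsf T}}{z-\lambda_j}.$$

For $n=1$ this is impossible. Otherwise, let $\lambda_k$ be nearest to $z$. The $(0,1)$ entry gives $|z-\lambda_k|\le\delta(n-1)<1$, so $|z|\le n+1$. The leading $2\times2$ block of $\Phi_0(z)$ has determinant $-1$ and norm at most $n+2$. Hence the second largest singular value of $\Phi_0(z)$ is at least $1/(n+2)$.

On the other hand, $|z-\lambda_j|\ge1/2$ for $j\ne k$. So $\Phi_0(z)$ lies within $2\delta(n-2)<1/(n+2)$ of a rank-one matrix, a contradiction.

Thus the plants (7) have no fixed modes. In particular they are minimal and belong to $\mathcal P$. The first Markov parameters from $\nu_0$ to $x_0$ and from $\nu_1$ to $\eta_1$ are $1$ and $1+\delta\sum_jb_{j1}a_{j1}>0$. This gives strong connectivity when $r=2$.

**Step 3: the domain of a rule contracts in $\Theta$.** Let $\Omega\subseteq\Theta$ be the open set of parameters covered by one rule. Lemma 2 gives continuous stabilizing pairs on $\Omega$. After right multiplication by $\mathbf X(\infty)^{-1}$, we may assume $\mathbf X(\infty)=I$.

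Let $\mathbf k_l,\mathbf k'_l$ be the entries of $\mathbf K=\mathbf Y\mathbf X^{-1}$ in the positions of $k_l,k'_l$, and define

$$\mathbf v=\Big(\prod_{i\in\mathcal I}\det\mathbf X_i\Big)(1,\mathbf k_1,\dots,\mathbf k_s)^{\mathsf T},\qquad \mathbf w=\Big(\prod_{i\in\mathcal J}\det\mathbf X_i\Big)(1,\mathbf k'_1,\dots,\mathbf k'_s)^{\mathsf T}.$$

By Cramer's rule, these vectors are polynomial in the entries of $\mathbf X$ and $\mathbf Y$. They are therefore real and jointly continuous on $\Omega\times[1,\infty]$. Their zeroth entries equal $1$ at $z=\infty$.

By (4), $\psi=z^{-n}\mathbf v^{\mathsf T}\Phi\mathbf w$. Since $\psi$ has no zero in $\mathbb E$, neither $\mathbf v$ nor $\mathbf w$ vanishes on $[1,\infty]$, and

$$b_j^{\mathsf T}\mathbf v(\lambda_j)\ne0,\qquad a_j^{\mathsf T}\mathbf w(\lambda_j)\ne0.\tag{8}$$

On a component of $\Omega$, the sign $\sigma$ of $a_j^{\mathsf T}\mathbf w(\lambda_j)$ is constant. We deform the coordinate map $a_j$ within $\mathbb R^{s+1}\setminus\{0\}$ in three stages:

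1. move along a straight line to $\sigma\mathbf w(\lambda_j)$;
2. move through $\sigma\mathbf w(z)$ as $z$ runs from $\lambda_j$ to $\infty$;
3. move along a straight line from $\sigma\mathbf w(\infty)$ to $\sigma e_0$.

After normalization, this contracts $a_j$ in $S^s$. The same argument with $\mathbf v$ contracts $b_j$. The components of $\Omega$ are open and $\Theta$ is path connected, so the inclusion $\Omega\hookrightarrow\Theta$ is null-homotopic.

The generators of the cohomology of the $2n-2$ spheres have a nonzero product in $\Theta$. By (F1), at least $2n-1$ rules are needed.

**Step 4: coordinate-free rules.** The change of coordinates $x_j\mapsto-x_j$ replaces $(a_j,b_j)$ by $(-a_j,-b_j)$. The quotient of $\Theta$ by these sign changes is

$$\bar\Theta=\mathcal Q^{\,n-1},\qquad \mathcal Q=(S^s\times S^s)/\{\pm1\}.$$

For a coordinate-free rule, $\Omega$ and $\mathbf w$ are invariant under the sign changes. By (8), the open set

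$$\Omega^+=\{\theta\in\Omega:\ a_j^{\mathsf T}\mathbf w(\lambda_j)>0\ \text{for all }j\}$$

meets each orbit in $\Omega$ exactly once. It is therefore mapped homeomorphically onto the image $\bar\Omega$ of $\Omega$. The inclusion $\bar\Omega\hookrightarrow\bar\Theta$ thus factors through $\Omega^+\hookrightarrow\Theta$, and it is null-homotopic by Step 3.

The map $\mathcal Q\to\mathbb{RP}^s$, $[a,b]\mapsto[a]$, has the section $[a]\mapsto[a,a]$. Hence the pullback $\alpha$ of the generator of $H^1(\mathbb{RP}^s)$ satisfies $\alpha^s\ne0$. Since $\mathcal Q$ is a closed manifold of dimension $2s$, Poincaré duality gives $\beta\in H^s(\mathcal Q)$ with $\alpha^s\beta\ne0$. By the Künneth formula, $\bar\Theta$ has a nonzero product of $(n-1)(s+1)$ classes of positive degree. Fact (F1) gives the second bound. ∎

**Remark 2 (All plants versus almost all plants).** Almost every plant is controllable and observable from station 1, so a single rule covers a set of full measure. Theorem 2 counts the rules needed to remove the exceptional set. That set also affects nearby plants. If a factorization lies within $\varepsilon$ of an inadmissible one, then every block-diagonal pair has residual at least $1-\varepsilon\|[\mathbf X;\mathbf Y]\|_\infty$ in (3).

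### C. Upper bounds

**Theorem 3.** *For any number and sizes of stations, $\bar\tau\le n(m+p)+1$. The rules can be taken to use only factorizations of the form (2).*

*Proof.* Near a point of $\bar{\mathcal P}$, choose continuous realizations by (F3). Theorem 1 gives an observer gain and a solution of (3) at that point. The same gain and solution work nearby, so they define a coordinate-free rule on a neighborhood. Refine this cover by (F2). Rules on pairwise disjoint open sets combine into a single rule. ∎

For $r\ge2$ SISO stations, Theorems 2 and 3 give

$$(n-1)(\lfloor r/2\rfloor+1)+1\le\bar\tau\le2nr+1.$$

We now determine the exact number when $r=2$ and $m_2=p_2=1$. Let $\mu(D_1)$ list the square-free monomials in the entries of $D_1$, starting with $1$. Since $\chi$ is affine in each entry of $D$, we can write

$$\chi(z,D)=z^n\mu(D_1)^{\mathsf T}\Psi(z)\begin{bmatrix}1\\D_2\end{bmatrix}.\tag{9}$$

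The two-column matrix $\Psi$ is polynomial in $z^{-1}$ and continuous on $\bar{\mathcal P}$. Its first row at infinity is $[1\ \ 0]$. The absence of unstable fixed modes means that $\Psi(z)\ne0$ for all $z\in\mathbb E$.

Let $\mathcal Z\subseteq\bar{\mathcal P}$ be the closed set of plants that are not strongly connected. Call a plant-dependent polynomial in $z^{-1}$ *regular* if its degree is locally bounded and its coefficients are continuous. The next lemma, proved in Appendix B, lets us cover $\mathcal Z$ without an additional rule.

**Lemma 3.** *Let $r=2$ and $m_2=p_2=1$. There is a regular $2\times2$ matrix $\mathbf R$ on $\bar{\mathcal P}$ with $\mathbf R(\infty)=I$ that is invertible at every point of $\mathbb E$. It can be chosen so that, for plants in $\mathcal Z$, the first column of $\Psi\mathbf R$ vanishes nowhere in $\mathbb E$.*

**Theorem 4.** *Let $r=2$ and $m_2=p_2=1$. Then*

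$$\tau=\bar\tau=2n-1.$$

*Moreover, for each strongly connected plant in $\mathcal P$, some $\kappa\in\{0,1,\dots,2n-2\}$ makes $(A+\kappa B_2C_2,B_1,C_1)$ stabilizable and detectable. If $H_1$ is a stabilizing observer gain for this triple, then (5) is feasible with $H=[H_1\ \ \kappa B_2]$ and $(n_1,n_2)=(n,0)$.*

*Proof.* By Theorem 2, the first claim follows once we construct $2n-1$ coordinate-free rules covering $\mathcal P$.

**Step 1: completing a controller for station 2.** Let $\mathbf w=(\mathbf x,\mathbf y)^{\mathsf T}$ be regular on $\bar{\mathcal P}$, with $\mathbf x(\infty)=1$. Let $V(\mathbf w)$ be the open set of plants for which $\Psi\mathbf w$ vanishes nowhere in $\mathbb E$. We claim that $V(\mathbf w)$ is the domain of a coordinate-free rule.

Locally, realize $\mathbf y/\mathbf x$ in companion form with $q$ states and characteristic polynomial $z^q\mathbf x$. Closing the loop at station 2 gives a continuous triple $(\tilde A,\tilde B,\tilde C)$ from $u_1$ to $y_1$, with transfer matrix $\tilde{\mathbf G}$. By (9),

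$$\det(zI-\tilde A-\tilde BD_1\tilde C)=z^{n+q}\mu(D_1)^{\mathsf T}\Psi\mathbf w.$$

No unstable eigenvalue persists for all $D_1$, so the triple is stabilizable and detectable.

Let $\tilde F$ and $\tilde H$ be its stabilizing linear-quadratic and Kalman gains for the weights $(\tilde C^{\mathsf T}\tilde C,I)$ and $(\tilde B\tilde B^{\mathsf T},I)$. They are continuous by the implicit function theorem (cf. [9]). Define

$$\begin{bmatrix}\mathbf X_1\\ \mathbf Y_1\end{bmatrix}=\begin{bmatrix}I\\0\end{bmatrix}-\begin{bmatrix}\tilde C\\ \tilde F\end{bmatrix}(zI-\tilde A-\tilde B\tilde F)^{-1}\tilde H,\qquad(\mathbf X_2,\mathbf Y_2)=(\mathbf x,\mathbf y).$$

With these weights, $\tilde F$ vanishes on the unobservable subspace, $\tilde H$ maps into the reachable subspace, and both induce the corresponding gains of the minimal part. Hence $(\mathbf X_1,\mathbf Y_1)$ depends only on $\tilde{\mathbf G}$, and not on $q$ or the coordinates.

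The Bézout identity for observer-based controllers [16] and (4) give

$$\psi=\det(I-z^{-1}\tilde A)\det(\mathbf X_1-\tilde{\mathbf G}\mathbf Y_1)=\det\big(I-z^{-1}(\tilde A+\tilde H\tilde C)\big).$$

This has no zero in $\mathbb E$, and Lemma 2 proves the claim.

**Step 2: points where $\Psi$ loses rank.** For a strongly connected plant, choose an input $a$ and an output $b$ of station 1 such that $\mathbf g_{21}=(\mathbf G_{21})_a$ and $\mathbf g_{12}=(\mathbf G_{12})_b$ are nonzero. Put $\mathbf g_{11}=(\mathbf G_{11})_{ba}$ and $\Delta=\det(zI-A)$. Expanding $\chi=\Delta\det(I-\mathbf GD)$ shows that the rows of $\Psi$ for the monomials $1$ and $(D_1)_{ab}$ form the matrix

$$z^{-n}\Delta\begin{bmatrix}1&-\mathbf G_{22}\\-\mathbf g_{11}&\mathbf g_{11}\mathbf G_{22}-\mathbf g_{12}\mathbf g_{21}\end{bmatrix}.$$

Its determinant is $-z^{-2n}(\Delta\mathbf g_{12})(\Delta\mathbf g_{21})$. Each factor in parentheses is a nonzero polynomial of degree at most $n-1$. So $\Psi$ has rank two at all but at most $2n-2$ finite points of $\mathbb E$.

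**Step 3: the cover.** With $\mathbf R$ from Lemma 3, put $\mathbf w_\kappa=\mathbf R\,(1,\kappa)^{\mathsf T}$ for $\kappa=0,\dots,2n-2$. Then $\mathcal Z\subseteq V(\mathbf w_0)$.

For a plant outside $\mathcal Z$, the vector $\Psi\mathbf w_\kappa$ is nonzero at infinity and wherever $\Psi$ has rank two. At each of the at most $2n-2$ remaining points, $\Psi\mathbf R\ne0$, so at most one $\kappa$ gives a zero. Some $\kappa$ therefore gives no zero at all, and the sets $V(\mathbf w_\kappa)$ cover $\bar{\mathcal P}$.

For strongly connected plants, the same count works with $\mathbf R=I$. By Step 1, some triple $(A+\kappa B_2C_2,B_1,C_1)$ is stabilizable and detectable. This is the form in Lemma 1, with $D=\operatorname{diag}(0,\kappa)$ and station 2 then listed first with no states. The proof of Theorem 1 gives the last claim. ∎

Taking $H_1$ to be a Kalman gain yields $2n-1$ explicit instances of (5) that together handle all strongly connected plants in this setting.

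### D. Consequences for other LMI methods

By an *LMI method* we mean the following two objects:

- a strict LMI $\mathcal L_\Sigma(\xi)\succ0$ of any fixed size, whose coefficients are continuous in $\Sigma$ on an open subset of $\mathcal P$;
- a continuous map from feasible pairs $(\Sigma,\xi)$ to realizations, of any fixed orders, of local LTI controllers that together internally stabilize $\Sigma$.

**Corollary 1.** *Let $r\ge2$. If every plant in $\mathcal P$ is feasible for some member of a list of LMI methods, then the list has at least $2n-1$ members. For $r=2$, this remains true if only strongly connected plants must be covered. For $n\ge2$, no sequence of LMI methods with increasing sets of feasible plants exhausts $\mathcal P$.*

*Proof.* The feasible plants of one method form an open set $V$. A partition of unity gives a continuous solution $\xi(\Sigma)$ on $V$, and hence continuous realizations of local controllers $\mathbf K_i$.

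Their state and input matrices $(A_i^K,B_i^K)$ are stabilizable because the closed loop is stable. Let $F_i$ be their linear-quadratic gains for identity weights. Then

$$\mathbf X_i=I+F_i(zI-A_i^K-B_i^KF_i)^{-1}B_i^K,\qquad \mathbf Y_i=\mathbf K_i\mathbf X_i$$

are continuous coprime factors of the $\mathbf K_i$, and they form a stabilizing pair. By Lemma 2, $V$ is the domain of a rule, so Theorem 2 gives the first two claims.

If an increasing sequence of such sets covered $\mathcal P$, one of them would contain the compact family (7). For $n\ge2$ this contradicts Theorem 2. ∎

**Remark 3 (Comparison of $\tau$ and $\bar\tau$).** The two numbers can be far apart. Replacing $(B_i,C_i)$ by $(B_iB_i^{\mathsf T},C_i^{\mathsf T}C_i)$ preserves the fixed modes, and controllers $\tilde{\mathbf K}_i$ for the new plant give controllers $B_i^{\mathsf T}\tilde{\mathbf K}_iC_i^{\mathsf T}$ for the old one. The new plants lie in a Euclidean space of dimension $(2r+1)n^2$. Applying (F2) to neighborhoods on which a fixed controller works, and factoring the controllers as above, gives $\tau\le(2r+1)n^2+1$ for all station sizes. In contrast, for $n,r\ge2$, Theorem 2 shows that $\bar\tau$ is unbounded as all $m_i$ and $p_i$ grow.

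## V. An Illustrative Example

Consider the two-station plants

$$x_1[t+1]=2x_1+\cos\theta\,x_2+\sin\theta\,u_2,\qquad x_2[t+1]=u_1,\qquad y_i=x_i.$$

Here $\chi=z(z-2)-D_1(\cos\theta+D_2\sin\theta)$, so there are no fixed modes for any $\theta$.

The gain $H=-A$ places both observer poles at the origin. The $(1,1)$ entry of $\mathbf M_H\mathbf X-\mathbf N_H\mathbf Y$ is then $(1-2/z)\mathbf X_1$, which vanishes at $z=2$. Hence (3) fails for every $\theta$ and every controller order.

Now let $c=\cos\theta+\kappa\sin\theta\ne0$ and take

$$H=\begin{bmatrix}-2&\kappa\sin\theta\\0&0\end{bmatrix}.$$

Both observer poles are again at the origin. With $\mathbf X=\operatorname{diag}(\gamma(1+2/z),1)$ and $\mathbf Y=\operatorname{diag}(-4\gamma/c,\kappa)$, we obtain

$$\mathbf M_H\mathbf X-\mathbf N_H\mathbf Y-I=\begin{bmatrix}\gamma-1&0\\4\gamma/(cz)&0\end{bmatrix}.$$

For $\gamma=c^2/(c^2+16)$, its norm is $4/\sqrt{c^2+16}<1$.

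For every $\theta$, one of $\kappa=\pm1$ gives $c^2\ge1$. Two rules therefore cover this circle of plants, with residual at most $4/\sqrt{17}$. One rule does not. Stability requires $\cos\theta\,\mathbf X_2(2)+\sin\theta\,\mathbf Y_2(2)\ne0$, and Step 3 of the proof of Theorem 2 would then contract the circle.

## VI. Conclusions

The block-diagonal LMI of [1] can stabilize every plant of the form (1) without unstable fixed modes, once the observer gain, state coordinates and state partition are chosen suitably. For $n,r\ge2$, no single continuous formula supplies an admissible factorization for all such plants. For two stations, one of them SISO, exactly $2n-1$ rules are needed for the minimal plants of order $n$. On the strongly connected ones, $2n-1$ explicit LMIs suffice, and no shorter list of LMI methods does.

For other station sizes our upper and lower bounds differ, and the exact values of $\tau$ and $\bar\tau$ remain open. It would also be useful to characterize the plants for which some observer gain works with a prescribed state partition.

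## References

[1] M. C. de Oliveira and Y. Zheng, "Convex parameterization of stabilizing controllers and its LMI-based computation via filtering," arXiv:2203.17145, 2022.

[2] S.-H. Wang and E. J. Davison, "On the stabilization of decentralized control systems," *IEEE Trans. Autom. Control*, vol. 18, 1973.

[3] A. Alavian and M. Rotkowitz, "Constructive stabilization and pole placement by arbitrary decentralized architectures," arXiv:1704.01674.

[4] J. P. Corfmat and A. S. Morse, "Decentralized control of linear multivariable systems," *Automatica*, vol. 12, 1976.

[5] Ş. Sabău and N. C. Martins, "Stabilizability and norm-optimal control design subject to sparsity constraints," arXiv:1209.1123.

[6] L. Furieri, Y. Zheng, A. Papachristodoulou, and M. Kamgarpour, "Sparsity invariance for convex design of distributed controllers," *IEEE Trans. Control Netw. Syst.*, 2020.

[7] F. Ferrante, F. Dabbene, and C. Ravazzi, "On the design of structured stabilizers for LTI systems," arXiv:2101.06718.

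[8] D. Henrion, M. Šebek, and V. Kučera, "Positive polynomials and robust stabilization with fixed-order controllers," *IEEE Trans. Autom. Control*, vol. 48, 2003.

[9] D. F. Delchamps, "Analytic feedback control and the algebraic Riccati equation," *IEEE Trans. Autom. Control*, vol. 29, 1984.

[10] E. D. Sontag, "An introduction to the stabilization problem for parametrized families of linear systems," *Contemp. Math.*, vol. 47, 1985.

[11] R. Bumby, E. D. Sontag, H. J. Sussmann, and W. Vasconcelos, "Remarks on the pole-shifting problem over rings," *J. Pure Appl. Algebra*, vol. 20, 1981.

[12] M. Hazewinkel, "Moduli and canonical forms for linear dynamical systems II: The topological case," *Math. Systems Theory*, vol. 10, 1977.

[13] S. Smale, "On the topology of algorithms, I," *J. Complexity*, vol. 3, 1987.

[14] M. Farber, "Topological complexity of motion planning," *Discrete Comput. Geom.*, vol. 29, 2003.

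[15] D. Lee, "When can a control problem be turned into an LMI? Algebraic and topological obstructions to convexification," arXiv:2612.42821.

[16] K. Zhou, J. C. Doyle, and K. Glover, *Robust and Optimal Control*. Prentice Hall, 1996.

[17] O. Cornea, G. Lupton, J. Oprea, and D. Tanré, *Lusternik–Schnirelmann Category*. American Mathematical Society, 2003.

[18] P. A. Ostrand, "Dimension of metric spaces and Hilbert's problem 13," *Bull. Amer. Math. Soc.*, vol. 71, 1965.

[19] A. Al Ahmadieh and C. Vinzant, "Determinantal representations and the image of the principal minor map," *Int. Math. Res. Not.*, 2024.

## Appendix

### A. Proof of Lemma 1

We identify the factors of $\chi$ through mixed derivatives, a device also used for determinantal polynomials in [19].

**Ordering the stations.** Regard $G=C(zI-A_D)^{-1}B$ as a rational function of $(z,D)$. Subscripts $i,j,k$ select stations, and the other subscripts select scalar channels. If $d=D_{ab}$, where input $a$ and output $b$ belong to the same station, then

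$$\partial_d\chi/\chi=-G_{ba},\qquad \partial_dG=G_{\cdot a}G_{b\cdot}.\tag{10}$$

Write $i\to j$ if $G_{ji}\not\equiv0$. This relation is transitive. Indeed, if $i\to j\to k$, choose channels $a,b$ of station $j$ with $G_{ka}\not\equiv0$ and $G_{bi}\not\equiv0$. Then $\partial_dG_{ki}\not\equiv0$ by (10).

Call $i$ and $j$ equivalent if $i=j$ or $i\to j\to i$, and choose one *leader* in each class. Number the other stations first. Then number the leaders so that $G_{ij}\equiv0$ whenever $j<i$ are leaders.

**Factoring $\chi$.** Write $\chi=\chi_0(z)f_1\cdots f_\ell$, where each $f_h\in\mathbb R[z,D]$ is irreducible, is monic in $z$, and depends on $D$. The roots of $\chi_0$ are fixed modes, so they are stable. Since $\chi$ is affine in each entry of $D$, different factors involve disjoint sets of entries.

We claim that each $f_h$ involves an entry belonging to a leader. Suppose that it involves an entry $d=D_{ab}$ of station $j$, whose leader is $i\ne j$. Then $G_{ba}\not\equiv0$. Since $j\to i$, some input $a'$ of station $j$ has $G_{ia'}\not\equiv0$. The derivative of $G_{ia}$ with respect to $D_{a'b}$ is $G_{ia'}G_{ba}$, so $G_{ia}\not\equiv0$. Symmetrically, $G_{bi}\not\equiv0$.

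Hence some entry $e=D_{\alpha\beta}$ of station $i$ satisfies

$$\partial_e(\partial_df_h/f_h)=\partial_e(\partial_d\chi/\chi)=-G_{b\alpha}G_{\beta a}\not\equiv0.$$

Thus $f_h$ involves $e$, as claimed.

**Choosing $D$.** For each $h$, fix an entry $e_h$ of a leader that appears in $f_h$. The polynomials $\partial_zf_h$ and $\partial_{e_h}f_h$ are nonzero and have smaller degree in $z$ than $f_h$. Therefore $f_h$ divides neither $\partial_z\chi$ nor $\partial_{e_h}\chi$, and its resultants in $z$ with both are nonzero polynomials in $D$.

Fix a real $D$ at which none of these resultants vanishes. Every unstable eigenvalue of $A_D$ is then simple. By (10), it is also a pole of $G_{ii}$ for some leader $i$.

**Choosing the coordinates.** Put $\mathcal V_0=0$ and $\mathcal V_r=\mathbb R^n$. For $0<i<r$, let $\mathcal V_i$ be the smallest $A_D$-invariant subspace containing $\operatorname{im}B_j$ for all leaders $j\le i$. The ordering gives $C_i\mathcal V_{i-1}=0$. Set $n_i=\dim\mathcal V_i-\dim\mathcal V_{i-1}$, which is zero unless $i$ is a leader.

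In a basis adapted to these subspaces, statements 1 and 2 hold, and each leader satisfies

$$G_{ii}=C_{ii}\big(zI-(A_D)_{ii}\big)^{-1}B_{ii}.$$

An unstable eigenvalue of $(A_D)_{jj}$ is a pole of some such $G_{ii}$, and simplicity forces $i=j$. A simple eigenvalue that is a pole is controllable and observable. This proves statement 3. ∎

### B. Proof of Lemma 3

Here "polynomial" means polynomial in $z^{-1}$, and $e=(1,0)^{\mathsf T}$.

We use the following observation twice. Suppose that a row $\mathbf g\in\mathcal{RH}_\infty^{1\times2}$ vanishes nowhere in $\mathbb E$ and has $\mathbf g(\infty)=e^{\mathsf T}$. Then some polynomial column $\mathbf t$ satisfies

$$\mathbf t(\infty)=e,\qquad\|\mathbf g\mathbf t-1\|_\infty<1.\tag{11}$$

To see this, take a stable right inverse $\mathbf r$ of $\mathbf g$ and truncate the power series of $e+\mathbf r(1-\mathbf ge)$. The conditions (11) are convex in $\mathbf t$ and open in $\mathbf g$.

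**A continuous row on $\mathcal Z$.** For a plant in $\mathcal Z$,

$$\chi=\det(zI-A)\det(I-\mathbf G_{11}D_1)(1-\mathbf G_{22}D_2).$$

Let $\mathbf G_{22}=\mathbf n/\mathbf m$ be the unique coprime factorization with $\mathbf m(\infty)=1$ and $|\mathbf m|^2+|\mathbf n|^2$ constant on the unit circle. Put $\mathbf g=[\mathbf m\ \ {-\mathbf n}]$. Then $\Psi=\mathbf f\mathbf g$ for a column $\mathbf f$. This column is stable because $\mathbf g$ has a stable right inverse. Like $\Psi$, it vanishes nowhere in $\mathbb E$.

The row $\mathbf g$ is continuous on $\mathcal Z$. At a given plant, choose a polynomial row $\mathbf h$ such that $\mathbf h\mathbf f$ has no zero in $\mathbb E$. For nearby plants in $\mathcal Z$, the row $\mathbf h\Psi$ has bounded degree and vanishes nowhere in $\mathbb E$. We obtain $\mathbf g$ by dividing it by the minimum-phase spectral factor of $|\mathbf h\Psi|^2$ and normalizing at infinity. The spectral factor of a strictly positive trigonometric polynomial of bounded degree depends continuously on its coefficients, which proves continuity.

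**A matrix near $\mathcal Z$.** Cover $\mathcal Z$ by open subsets of $\bar{\mathcal P}$, in each of which a fixed $\mathbf t$ satisfies (11) at all points of $\mathcal Z$. A locally finite partition of unity gives a regular column $\mathbf t=(t_1,t_2)^{\mathsf T}$ on a neighborhood $O$ of $\mathcal Z$. It has $\mathbf t(\infty)=e$ and satisfies (11) on $\mathcal Z$. In particular, $\Psi\mathbf t=\mathbf f\mathbf g\mathbf t$ vanishes nowhere in $\mathbb E$ for plants in $\mathcal Z$.

Shrink $O$ so that $\mathbf t$ vanishes nowhere in $\mathbb E$. Applying the same construction to the row $\mathbf t^{\mathsf T}$ gives a regular column $\mathbf t'=(t'_1,t'_2)^{\mathsf T}$ on $O$ with $\mathbf t'(\infty)=e$ and $\|\mathbf t^{\mathsf T}\mathbf t'-1\|_\infty<1$. The matrix

$$\mathbf R_0=\begin{bmatrix}t_1&-t'_2\\t_2&t'_1\end{bmatrix}$$

has $\mathbf R_0(\infty)=I$. Its determinant $\mathbf t^{\mathsf T}\mathbf t'$ has no zero in $\mathbb E$.

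**Extension to all plants.** Choose a continuous function $\rho:\bar{\mathcal P}\to[0,1]$ that equals $1$ on $\mathcal Z$ and has support in $O$. Define $\mathbf R(z)=\mathbf R_0(z/\rho)$ where $\rho>0$, and $\mathbf R=I$ elsewhere. This multiplies the coefficient of $z^{-k}$ by $\rho^k$, so $\mathbf R$ is regular. Since $z/\rho\in\mathbb E$ whenever $z\in\mathbb E$, the matrix $\mathbf R$ is invertible throughout $\mathbb E$. On $\mathcal Z$, its first column is $\mathbf t$, as required. ∎
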